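# A SHORT PROOF OF EXISTENCE FOR GENERALIZED VECTOR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Lee, Lee and Kim on the solvability of coercive generalized vector variational-like inequalities. The multifunction is upper semicontinuous with nonempty compact values, the complements of the open ordering cones form a closed graph, and the kernel $\eta$ is affine in its first variable, continuous in its second and zero on the diagonal. Apart from elementary topology, the proof uses only Sperner's lemma, whose proof is included. Three of the original hypotheses are not needed: local convexity, compactness of the multifunction and boundedness of the kernel. The same steps give their theorem for pseudomonotone, hemicontinuous, compact-valued multifunctions on bounded closed convex subsets of semireflexive spaces.

## 1. INTRODUCTION AND PRELIMINARIES

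Giannessi [7] carried the variational inequalities of Hartman and Stampacchia [8] over to vector-valued maps, and Ansari [1] introduced the set-valued, variational-like problem considered here. Lee, Lee and Kim [12, Theorem 2.1] solved it on noncompact sets in locally convex spaces, with no monotonicity assumption. Their proof combines a subnet argument, the closed graph property of upper semicontinuous maps [3], and Park's noncompact KKM theorem [14]. For related results see Ansari [2] and Gao and Feng [6].

The shortest earlier arguments that we know for problems of this kind verify the hypotheses of a general intersection or fixed point principle. That principle is the end of a chain:

- Sperner's lemma [16] gives the KKM lemma [10] and Brouwer's theorem.
- These give Fan's lemma [5] or, through a partition of unity, Browder's theorem [4].
- A further argument extends the result to noncompact sets.

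Hung [9, Theorem 2.8] presents both the Fan route and the partition of unity route for an abstract problem on a compact set. There the closedness of the relevant sets is a hypothesis, so it must still be checked in an application.

Our purpose is to remove this chain. If there is no solution, two finite subcovers produce a labelled triangulation that violates Sperner's lemma. This takes about as much space as verifying the hypotheses of Park's theorem, and it leaves no such theorem to be proved. Only one triangulation is used, so no limit of approximate solutions is taken. The tube lemma replaces both the subnets and the closed graph property.

The ingredients are classical, and the contribution is the shorter route. Covering the non-solutions by open sets is Browder's idea [4], and the labelling rule is that of Knaster, Kuratowski and Mazurkiewicz [10]. Identity (2.1) and the convexity computation (2.2) occur in [12]. The closest work in method that we know is by Le, Le Van, Pham and Saglam [11], who derive the finite-dimensional Gale–Nikaido–Debreu lemma directly from Sperner's lemma.

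Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, and $D\subset X$ is nonempty, closed and convex. The space $L(X,Y)$ of continuous linear maps carries the topology of uniform convergence on bounded sets, and $\langle s,v\rangle$ means $s(v)$. We are given a map $\eta:D\times D\to X$ and a multifunction $T:D\to 2^{L(X,Y)}$ with nonempty values, as is tacit in [12]. For each $x\in D$ we are also given a convex cone $C(x)\ne Y$ with nonempty interior. Put
$$W(x)=Y\setminus(-\operatorname{Int}C(x)).$$
The set $-\operatorname{Int}C(x)$ is convex and invariant under positive scalars. It omits $0$, because a cone that is a neighbourhood of $0$ equals $Y$. The problem is the following.

**(GVVLI)** Find $x_0\in D$ such that every $y\in D$ admits some $s\in T(x_0)$ with $\langle s,\eta(y,x_0)\rangle\in W(x_0)$.

*Special cases.* The choice $\eta(y,x)=y-x$ gives the generalized vector variational inequality. If moreover $T$ is single-valued, $Y=\mathbb R$ and $C(x)=[0,\infty)$, we obtain the classical one.

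We now recall our one tool. Let
$$\Delta=\Big\{\lambda\in[0,1]^{n+1}:\ \lambda_0+\dots+\lambda_n=1\Big\}.$$
The $n$-simplices of a triangulation of $\Delta$ are called *cells*. Repeated barycentric subdivision makes their diameters as small as we please.

**Theorem 1.1** (Sperner [16]) — *Give each vertex $\lambda$ of a triangulation of $\Delta$ a label $i$ such that $\lambda_i>0$. Then the number of cells carrying all the labels $0,\dots,n$ is odd.*

PROOF: This is the usual induction, the case $n=0$ being trivial. Count the pairs consisting of a cell and one of its facets with labels exactly $0,\dots,n-1$. A fully labelled cell contributes one pair, and any other cell contributes none or two. An interior facet with these labels contributes two pairs, and a boundary facet contributes one. The boundary facets with these labels all lie in the face $\lambda_n=0$, and their number is odd by induction. ∎

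## 2. EXISTENCE THEOREMS

**Definition 2.1** — For $x,y\in D$, we say that $y$ *rejects* $x$ if
$$\langle s,\eta(y,x)\rangle\in-\operatorname{Int}C(x)\quad\text{for all }s\in T(x).$$
Thus the solutions of (GVVLI) are the points of $D$ that no point rejects.

**Definition 2.2** —

(1) $T$ is *upper semicontinuous* if $\{x\in D:T(x)\subset G\}$ is open in $D$ for each open $G\subset L(X,Y)$.

(2) $T$ is *$\eta$-pseudomonotone* if, for all $x,y\in D$, whenever $\langle s,\eta(y,x)\rangle\in W(x)$ for some $s\in T(x)$, also $\langle t,\eta(y,x)\rangle\in W(x)$ for some $t\in T(y)$.

(3) $T$ is *V-hemicontinuous* if, for all $x,y\in D$, every choice of $t_\alpha\in T(x+\alpha(y-x))$, $0<\alpha\le1$, converges pointwise on $X$ to a member of $T(x)$ as $\alpha\to0^+$.

**Assumption (A).** The map $\eta$ is affine in its first variable and continuous in its second, and $\eta(x,x)=0$ for all $x\in D$.

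**Assumption (A)$_w$.** The same holds with continuity taken for the weak topologies of $D$ and $X$.

Here is the main theorem.

**Theorem 2.1** — *Let $\eta$ satisfy (A), let $W$ have closed graph in $D\times Y$, and let $T$ be upper semicontinuous with compact values. Assume the following coercivity condition.*

*(C₁) There is a compact set $K\subset X$ such that each nonempty finite $N\subset D$ lies in a compact convex set $L_N\subset X$ for which every point of $(L_N\cap D)\setminus K$ is rejected by some point of $L_N\cap D$.*

*Then (GVVLI) has a solution in $K\cap D$.*

PROOF: *Step 1. If $M\subset D$ is compact and $y\in D$, then the points of $M$ rejected by $y$ form an open subset of $M$.*

The map $e(x,s)=\langle s,\eta(y,x)\rangle$ is continuous on $M\times L(X,Y)$. Indeed,
$$e(x',s')-e(x,s)=\langle s'-s,\eta(y,x')\rangle+\langle s,\eta(y,x')-\eta(y,x)\rangle. \tag{2.1}$$
The first term tends to $0$ as $s'\to s$, uniformly in $x'\in M$, because $\eta(\{y\}\times M)$ is compact and hence bounded. The second term tends to $0$ as $x'\to x$. Since $W$ has closed graph, the set
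$$\Omega=\{(x,s)\in M\times L(X,Y):\ e(x,s)\notin W(x)\}$$
is therefore open.

Now $y$ rejects $x\in M$ exactly when $\{x\}\times T(x)\subset\Omega$. In that case, as $T(x)$ is compact, the tube lemma gives open sets $O\ni x$ and $G\supset T(x)$ with $O\times G\subset\Omega$. Then $y$ rejects every point of $\{x'\in O:T(x')\subset G\}$, which is a neighbourhood of $x$ in $M$.

*Step 2. Two finite subcovers.*

Suppose that the compact set $K\cap D$ contains no solution. By Step 1 there is a nonempty finite $N\subset D$ such that each point of $K\cap D$ is rejected by a member of $N$. The set $L=L_N\cap D$ is compact and convex, and it contains $N$. Each of its points is rejected by a point of $L$: this follows from the choice of $N$ inside $K$, and from (C₁) outside $K$. Applying Step 1 to $L$, we obtain:

(∗) There are points $y_0,\dots,y_n$ of the convex set $L\subset D$, and a cover of $L$ by relatively open sets $U_0,\dots,U_n$, such that $y_i$ rejects every point of $U_i$.

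*Step 3. Statement (∗) is impossible.*

Define $p:\Delta\to L$ by $p(\lambda)=\sum_i\lambda_iy_i$. The open cover $\{p^{-1}(U_i)\}$ of $\Delta$ has a Lebesgue number. Hence we can triangulate $\Delta$ so that each cell lies in one of the sets $p^{-1}(U_i)$.

Given a vertex $\lambda$, put $x=p(\lambda)$ and take any $s\in T(x)$. Then
$$\sum_i\lambda_i\langle s,\eta(y_i,x)\rangle=\langle s,\eta(x,x)\rangle=0. \tag{2.2}$$
The convex set $-\operatorname{Int}C(x)$ omits $0$, so there is an $i$ with $\lambda_i>0$ and $\langle s,\eta(y_i,x)\rangle\notin-\operatorname{Int}C(x)$. Give $\lambda$ the label $i$. As $y_i$ does not reject $x$, we have $\lambda\notin p^{-1}(U_i)$.

Thus a cell contained in $p^{-1}(U_i)$ has no vertex labelled $i$. No cell carries all the labels, contrary to Theorem 1.1. ∎

This proves [12, Theorem 2.1] in full. That theorem assumes in addition that $X$ and $Y$ are locally convex, that the range of $T$ lies in a compact set, and that each $\eta(\{y\}\times D)$ is bounded. The remaining existence results of [12] now follow, under the same numbers.

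**Corollary 2.1** — *Theorem 2.1 remains true when (C₁) is replaced by the existence of a compact $K\subset X$ and a point $y\in K\cap D$ that rejects every point of $D\setminus K$.*

PROOF: Condition (C₁) holds with the polytope $L_N=\operatorname{co}(N\cup\{y\})$. (The set $\operatorname{co}(N\cup(K\cap D))$ used in [12] need not be compact.) ∎

**Theorem 2.2** — *If $D$ is compact, $\eta$ satisfies (A), $W$ has closed graph, and $T$ is upper semicontinuous with compact values, then (GVVLI) has a solution.*

PROOF: Take $K=L_N=D$ in Theorem 2.1. ∎

For the pseudomonotone case we replace Step 2 by Minty's segment argument [13], which [12] also uses.

**Theorem 2.3** — *Let $X$ and $Y$ be locally convex, $X$ semireflexive and $D$ bounded. Let $\eta$ satisfy (A)$_w$, and let the graph of $W$ be closed for the weak topologies. If $T$ is $\eta$-pseudomonotone, V-hemicontinuous and compact-valued, then (GVVLI) has a solution.*

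PROOF: Write $X_w,Y_w$ for the spaces with their weak topologies. We use two standard facts [15, Chapter IV]. First, a bounded closed convex subset of a semireflexive space, such as $D$, is weakly compact. Second, weakly bounded subsets of a locally convex space are bounded. By the second fact the inclusion $L(X,Y)\to L(X_w,Y_w)$ is continuous, so the values of $T$ remain compact in $L(X_w,Y_w)$.

Suppose that there is no solution. For $z\in D$ put
$$V_z=\{x\in D:\ \langle t,\eta(z,x)\rangle\notin W(x)\text{ for all }t\in T(z)\}.$$
Step 1, applied in $X_w$ and $Y_w$ to the constant multifunction with value $T(z)$, shows that $V_z$ is weakly open in $D$. By pseudomonotonicity, $z$ rejects every point of $V_z$.

We claim that the sets $V_z$ cover $D$. Let $x\in D$, choose $y$ rejecting $x$, and put $z_\alpha=x+\alpha(y-x)$ for $0<\alpha\le1$. Then $\eta(z_\alpha,x)=\alpha\,\eta(y,x)$. If $x$ belonged to no $V_{z_\alpha}$, there would thus be $t_\alpha\in T(z_\alpha)$ with $\langle t_\alpha,\eta(y,x)\rangle\in W(x)$ for every $\alpha$. Since $W(x)$ is closed, V-hemicontinuity would give $t_0\in T(x)$ with $\langle t_0,\eta(y,x)\rangle\in W(x)$. This contradicts the choice of $y$.

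A finite subcover now gives (∗) for $L=D$ with its weak topology. Step 3 uses no continuity property of $T$, $\eta$ or $W$, so it again yields a contradiction. ∎

**Corollary 2.2** — *Let $X$ be a reflexive Banach space, $Y$ a Banach space and $D$ bounded. If $\eta$, $W$ and $T$ are as in Theorem 2.3, then (GVVLI) has a solution.*

PROOF: A reflexive Banach space is semireflexive. ∎

*Remark*: Any proof of Theorem 2.1 also proves Brouwer's theorem, so a step with the strength of Sperner's lemma is to be expected. Indeed, let $f$ be a continuous self-map of a compact convex set $D\subset\mathbb R^m$. Take $Y=\mathbb R$, $C(x)=[0,\infty)$, $\eta(y,x)=y-x$ and $T(x)=\{x-f(x)\}$. Testing a solution $x_0$ against $y=f(x_0)$ gives $-\|x_0-f(x_0)\|^2\ge0$, so $f(x_0)=x_0$.
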